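# Linear Regression Under Arbitrary Noise of Bounded Power: Exact Minimax Constants for Stationary and Linearly Filtered Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent random inputs, regression parameters can be estimated with mean square error of order $1/n$ under noise that is only bounded in mean square. We study dependent inputs with a known law, and noise that may react in any way to the input history with a delay of $k$ steps, $1\le k\le\infty$. For a constant parameter in a ball and nondegenerate inputs, we find the exact asymptotic minimax constant for every quadratic loss in two cases. In the first, the inputs are a linear filter of an observed independent sequence with bounded fourth moments and convergent covariances, and the constant solves an $L^1$ prediction problem. In the second, they are any fully observed stationary ergodic sequence of finite variance, and an input event of vanishing probability is discarded. Granichin's bound for independent inputs follows as a special case, without his symmetry condition. For autoregressive inputs the constant is explicit, and the gain over conditional centering of the regressors can be arbitrarily large.

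## 1 Introduction

Randomness of the inputs can replace statistical assumptions on the observation noise. Goldenshluger and Polyak [1] showed this for centered inputs independent of the noise. Granichin [2], [3] allowed non-centered inputs, a randomly perturbed parameter, and noise depending on past inputs. His rate result, Theorem 2 of [2], concerns independent inputs that are symmetric about their means and have limiting covariance $\mathrm B$. In its basic case it bounds the error covariance by $n^{-1}\sigma_v^2\mathrm B^{-1}+o(n^{-1})$, the same value as under white noise.

Later work on semiparametric bandits [4], [5] centers each regressor conditionally on the immediate past. This admits dependent inputs and gives error bounds up to constant and logarithmic factors. Least squares inference with random regressors and correlated errors is treated in [6]. Efficient instruments for time series were found in [7], [8] for a given stationary noise law. These results do not give the best worst-case accuracy when the inputs are dependent and the noise is arbitrary.

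The purpose of this paper is to determine that accuracy. We extend the bound of [2] to dependent inputs and prove a matching lower bound for all estimators when the parameter is constant. The answer depends on the delay with which the noise sees the inputs. It is in general larger than under white noise, and it need not be described by any covariance matrix.

Several ideas are borrowed.

- The estimators are instrumental variable estimators, and one-sided filtering to keep instruments valid goes back to [7].
- The formula for infinite delay is the random-input counterpart of the minimax matched filter; see [9].
- The lower bound combines convex duality, in the spirit of [10], with the van Trees inequality [11].
- The extremal problems that arise are those of Landau, Carathéodory–Fejér and Nehari [12], [13].

To our knowledge, the minimax theorem for dependent inputs and its evaluation for $1<k<\infty$ are new.

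## 2 Problem statement and assumptions

The observations are
$$y_t=\phi_t^T(\theta_*+\zeta_t)+v_t,\qquad t=1,\dots,n,\tag{1}$$
with $\phi_t,\theta_*,\zeta_t\in\mathbf R^r$. The inputs are generated by a driving sequence $\varepsilon_t\in\mathbf R^d$, $t\in\mathbf Z$. Put $\mathcal G_t=\sigma(\varepsilon_s,\ s\le t)$ and $\mathcal G=\sigma(\varepsilon_s,\ s\in\mathbf Z)$. The input model is known and satisfies one of the following assumptions.

**(A1)** The sequence $\varepsilon_t$ is stationary and ergodic, $\phi_t=F(\varepsilon_t,\varepsilon_{t-1},\dots)$, and $\mathrm E\|\phi_0\|^2<\infty$. We write $U$ for the time shift on $\mathcal G$-measurable variables, so that $\phi_t=U^t\phi_0$.

**(A2)** $\phi_t=m_t+\sum_{j\ge0}C_j\varepsilon_{t-j}$, where the $m_t$ are non-random and bounded and $\sum\|C_j\|^2<\infty$. The $\varepsilon_t$ are independent, $\mathrm E\varepsilon_t=0$, $\mathrm E\|\varepsilon_t\|^4\le\mu_4$, and $\operatorname{Cov}\varepsilon_t\to\mathrm I$ as $t\to+\infty$.

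Fix a delay $k\in\{1,2,\dots,\infty\}$ and a number $\sigma_v>0$.

**(B)** The $\zeta_t$ are independent of each other and of $\mathcal G$, with $\mathrm E\zeta_t=0$ and $\mathrm E\|\zeta_t\|^2\le\sigma_\theta^2$. Let $\eta$ be a random element independent of $(\varepsilon,\zeta)$. Put $\mathcal F_t=\sigma(\eta,\mathcal G_t,\zeta_s,\ s\le t)$ and $\mathcal F_{-\infty}=\sigma(\eta)$. Each $v_t$ is $\mathcal F_{t-k}$-measurable, and $\sum_{t=1}^n\mathrm Ev_t^2\le n\sigma_v^2$.

Theorem 2 of [2] falls under (A2) and (B) with $k=1$. Take $C_0=\mathrm B^{1/2}$, $C_j=0$ for $j>0$, and $\varepsilon_t=\mathrm B^{-1/2}(\phi_t-\mathrm E\phi_t)$. Then generate each $v_t$ from its conditional law given the past, using a fresh uniform variable included in $\eta$.

An estimator is any measurable function of $y_1,\dots,y_n$ and the driving sequence. Our estimator under (A1) may use the whole driving sequence. Under (A2) it uses only the data $(\phi_t,y_t)$ and the $\varepsilon_s$ with $\sqrt n<s\le n$. For independent inputs, finite-order autoregressions and delay lines, these $\varepsilon_s$ can be computed from the inputs.

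The loss is $\|L(\hat\theta-\theta_*)\|^2$, where $L$ is a fixed $q\times r$ matrix. Its minimax constant will be expressed through a set $\mathcal K$ of $q\times r$ matrices. Below, $\|\cdot\|_F$ is the Frobenius norm and $\int$ denotes the mean over $\omega\in[-\pi,\pi]$.

A *test sequence* is a finitely supported sequence of bounded real variables $u_t$, with $u_t$ measurable with respect to $\mathcal G_{t-k}$ (non-random if $k=\infty$). Put $\|u\|^2=\sum\mathrm Eu_t^2$. Under (A1), let $\mathcal Z$ be the set of $z\in L^2(\mathcal G;\mathbf R^q)$ such that
$$\mathrm E\Big\|\sum_tu_tU^tz\Big\|^2\le\|u\|^2\quad\text{for every test sequence }u,\tag{2}$$
and put $\mathcal K=\{\mathrm Ez\phi_0^T:\ z\in\mathcal Z\}$.

Under (A2), consider filters $A(\omega)=\sum_{j\in\mathbf Z}A_je^{ij\omega}$ with real $q\times d$ coefficients, and write $\|A\|_\infty=\operatorname{ess\,sup}\|A(\omega)\|_F$. Call $A$ *admissible* if it is bounded and $A_j=0$ for $j\ge k$. Put
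$$\mathcal K=\Big\{\sum_{j\ge0}A_jC_j^T:\ A\text{ admissible},\ \|A\|_\infty\le1\Big\}.$$

In both cases $\mathcal K$ is a continuous linear image of a closed, bounded, convex and symmetric subset of a Hilbert space. It is therefore compact, convex and symmetric. For $r\times q$ matrices $M$ define $h(M)=\max_{G\in\mathcal K}\operatorname{tr}GM$, and let
$$V(L)=\inf\{s^2:\ L\in s\mathcal K\}=\sup_M\frac{(\operatorname{tr}LM)^2}{h(M)^2}.\tag{3}$$
The second equality follows by separation, with $0/0=0$. The infimum is attained when it is finite.

Our nondegeneracy condition is $V(\mathrm I)<\infty$. It implies $V(L)\le\|L\|^2V(\mathrm I)$ for all $L$. Under (A2) it is equivalent to $\sum_{0\le j<k}C_jC_j^T>0$. Necessity is immediate. For sufficiency, choose a finite $p\le k$ for which $\sum_{0\le l<p}C_lC_l^T>0$, and take $A_j=(\sum_{0\le l<p}C_lC_l^T)^{-1}C_j$ for $0\le j<p$.

## 3 Estimation algorithms

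Given $\mathcal G$-measurable instruments $\psi_t\in\mathbf R^r$, an initial guess $\theta_0$ and $0<\delta\le1/2$, set
$$G_n=\frac1n\sum_{t=1}^n\psi_t\phi_t^T,\qquad\Omega_n=\{\|G_n-\mathrm I\|\le\delta\},$$
$$\theta_n=G_n^{-1}\,\frac1n\sum_{t=1}^n\psi_ty_t\ \text{ on }\Omega_n,\qquad\theta_n=\theta_0\ \text{ otherwise}.\tag{4}$$

We begin with (A1), assuming $V(\mathrm I)<\infty$. Choose $z^L\in V(L)^{1/2}\mathcal Z$ with $\mathrm Ez^L\phi_0^T=L$, and choose $z^{\mathrm I}$ in the same way for the identity matrix. With $L^+$ the pseudoinverse, put
$$\psi_t=U^t\big(L^+z^L+(\mathrm I-L^+L)z^{\mathrm I}\big).\tag{5}$$

**Theorem 1.** *Let* **(A1)** *and* **(B)** *hold with $\sigma_\theta=0$.*

*(a) If $V(\mathrm I)<\infty$ and $\delta=\delta_n\to0$ slowly enough, then for (4), (5) we have $\mathrm P(\Omega_n)\to1$ and, uniformly in $\theta_*$ and the noise,*
$$\mathrm E\{\|L(\theta_n-\theta_*)\|^2\mathbf 1_{\Omega_n}\}\le n^{-1}\sigma_v^2V(L)+o(n^{-1}).$$

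*(b) For finite $k$, $V(\mathrm I)<\infty$ if and only if there is no $b\ne0$ for which $b^T\phi_0$ is $\mathcal G_{-k}$-measurable. If such a $b$ exists, $\theta_*$ is not identifiable.*

Under (A2) no event has to be discarded. Let $A^L$ be an admissible filter with $\sum A^L_jC_j^T=L$ and $\|A^L\|_\infty^2=V(L)$, and define $A^{\mathrm I}$ likewise. Put $\Psi^*=L^+A^L+(\mathrm I-L^+L)A^{\mathrm I}$. We use its normalized Fejér mean $\Psi$ of order $p$:
$$\Psi_j=T_p^{-1}(1-|j|/p)_+\Psi_j^*,\qquad T_p=\sum_{0\le j<p}(1-j/p)\Psi_j^*C_j^T.$$
Here $T_p\to\mathrm I$ as $p\to\infty$. The instruments are
$$\psi_t=\sum_j\Psi_j\tilde\varepsilon_{t-j},\qquad\tilde\varepsilon_s=\varepsilon_s\mathbf 1\{\sqrt n<s\le n,\ \|\varepsilon_s\|^4\le n\}.\tag{6}$$

**Theorem 2.** *Let* **(A2)** *and* **(B)** *hold, let $\sum_{0\le j<k}C_jC_j^T>0$, and fix $R>0$. Let $p\to\infty$ and $\delta\to0$ slowly enough with $n$. The following bounds for (4), (6) are uniform in the noises and in $\|\theta_*-\theta_0\|\le R$.*

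*(a) With $\kappa=(3\mu_4\sup_t\mathrm E\|\phi_t\|^4)^{1/4}<\infty$,*
$$\mathrm E\|L(\theta_n-\theta_*)\|^2\le n^{-1}(\sigma_v+\kappa\sigma_\theta)^2V(L)+o(n^{-1}).$$

*(b) Let $k=1$, $\mathrm B=C_0C_0^T$ and $\Delta_t=C_0\varepsilon_t$. Then $V(L)=\operatorname{tr}L\mathrm B^{-1}L^T$. If $\mathrm E\{\|\phi_t\|^2\Delta_t\Delta_t^T\}\le\mathrm D+o(1)$ as $t\to\infty$, the constant filter $\Psi=\mathrm B^{-1}C_0$ gives*
$$\mathrm E(\theta_n-\theta_*)(\theta_n-\theta_*)^T\le n^{-1}\mathrm B^{-1}(\sigma_v^2\mathrm B+\sigma_\theta^2\mathrm D)\mathrm B^{-1}+o(n^{-1}).$$

**Remark.** Part (b) is at least as sharp as Theorem 2 of [2] for every gain $\Gamma$ allowed there. In that paper $\|m_t\|\le M_\phi$, $\mathrm E\|\Delta_t\|^4\le M_4$ and $\Delta_t$ is symmetric, so we may take $\mathrm D=M_\phi^2\mathrm B+M_4\mathrm I$. The bound in [2] is $n^{-1}\mathrm S+o(n^{-1})$, where
$$\Gamma\mathrm{BS}+\mathrm{SB}\Gamma-\mathrm S=\Gamma\Lambda\Gamma,\qquad\Lambda=\sigma_v^2(1+M_\phi^2\rho)\mathrm B+\sigma_\theta^2\mathrm D,\quad\rho>0.$$
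The matrix $\mathrm S-\mathrm B^{-1}\Lambda\mathrm B^{-1}$ solves the same stable Lyapunov equation with right side $(\Gamma-\mathrm B^{-1})\Lambda(\Gamma-\mathrm B^{-1})\ge0$. Hence $\mathrm S\ge\mathrm B^{-1}\Lambda\mathrm B^{-1}$.

The next theorem shows that for $\sigma_\theta=0$ the constants above cannot be improved.

**Theorem 3.** *Let* **(A1)** *or* **(A2)** *hold and let $R>0$. For any estimators $\hat\theta_n$ and any events $\Omega_n\in\mathcal G$ with $\mathrm P(\Omega_n)\to1$,*
$$\liminf_{n\to\infty}\ n\sup\mathrm E\{\|L(\hat\theta_n-\theta_*)\|^2\mathbf 1_{\Omega_n}\}\ge\sigma_v^2V(L).$$
*For each $n$, the supremum is over $\|\theta_*-\theta_0\|\le R$ and over noises satisfying* **(B)** *with $\zeta_t=0$ and $\mathrm Ev_t^2\le\sigma_v^2$ for every $t$.*

It remains to evaluate (3).

**Theorem 4.** *(a) Under* **(A1)** *with $k=1$,*
$$h(M)=\mathrm E(\operatorname{tr}M^TQM)^{1/2},\qquad Q=\operatorname{Cov}(\phi_0\mid\mathcal G_{-1}).$$

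*(b) Under* **(A1)** *with $k=\infty$,*
$$h(M)=\int(\operatorname{tr}M^Tf(\omega)M)^{1/2},$$
*where $f$ is the density, with respect to $d\omega/2\pi$, of the absolutely continuous part of the input spectral measure.*

*(c) Under* **(A2)**, *with $C(\omega)=\sum_{j\ge0}C_je^{ij\omega}$,*
$$h(M)=\inf_P\int\|M^TC(\omega)-e^{ik\omega}P(e^{i\omega})\|_F,$$
*where $P$ runs over matrix polynomials, and the term with $P$ is absent if $k=\infty$. For finite $k$, $V(L)$ is the minimum of the largest eigenvalue of*
$$\Big(\sum_{l\ge0}\operatorname{tr}A_{i+l}A_{j+l}^T\Big)_{i,j=0}^{k-1}$$
*subject to $\sum_{j\ge0}A_jC_j^T=L$ and $A_j=0$ for $j\ge k$.*

We now prove the four theorems. Put $Z_n=n^{-1}\sum_{t=1}^n\psi_t(v_t+\phi_t^T\zeta_t)$. On the event $\Omega_n$ of (4) we have $\theta_n-\theta_*=G_n^{-1}Z_n$ and $\|G_n^{-1}-\mathrm I\|\le2\delta$. Hence, on that event,
$$\|L(\theta_n-\theta_*)\|\le\|LZ_n\|+2\delta\|L\|\,\|Z_n\|.\tag{7}$$

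### Proof of Theorem 1

(a) By (5), $\mathrm E\psi_0\phi_0^T=\mathrm I$. The ergodic theorem gives $G_n\to\mathrm I$ a.s., so $\mathrm P(\Omega_n)\to1$ if $\delta_n\to0$ slowly enough.

By truncation and Fatou's lemma, (2) extends to square integrable $u_t$. Conditioning on $\eta$ then extends it to $u_t=v_t$. Since $L\psi_0=LL^+z^L$ and $LL^+$ is an orthogonal projection,
$$n\mathrm E\|LZ_n\|^2\le\sigma_v^2V(L),\qquad n\mathrm E\|Z_n\|^2=O(1).$$
The claim follows from (7).

(b) Let $z\in\mathcal Z$, and let $u$ be bounded and $\mathcal G_{-k}$-measurable. Apply (2) to $u_t=U^tu$, $1\le t\le n$. Jensen's inequality gives $n^2\|\mathrm Euz\|^2\le n\mathrm Eu^2$ for every $n$, so
$$\mathrm E\{z\mid\mathcal G_{-k}\}=0.\tag{8}$$
If $b^T\phi_0$ is $\mathcal G_{-k}$-measurable, then $Gb=0$ for all $G\in\mathcal K$, and $V(\mathrm I)=\infty$. Moreover, for small $\gamma$ the noise $v_t=\gamma b^T\phi_t$ satisfies (B). It produces the same data as the parameter $\theta_*+\gamma b$ with zero noise.

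Suppose that no such $b$ exists, and let $M\ne0$. Then $s=M^T(\phi_0-\mathrm E\{\phi_0\mid\mathcal G_{-k}\})$ is not a.s. zero. Put $w=s/\|s\|$, with $w=0$ where $s=0$, and let
$$z=k^{-1/2}(w-\mathrm E\{w\mid\mathcal G_{-k}\}).$$
The terms $u_tU^tz$ are orthogonal within each residue class of $t$ modulo $k$, and $\mathrm E\{\|z\|^2\mid\mathcal G_{-k}\}\le1/k$. The Cauchy–Schwarz inequality over the $k$ classes gives (2). Thus
$$h(M)\ge\mathrm Ez^TM^T\phi_0=k^{-1/2}\mathrm E\|s\|>0.$$
As this holds for all $M\ne0$, the set $\mathcal K$ contains a neighbourhood of zero. ∎

### Proof of Theorem 2

Write $\|X\|_4=(\mathrm E\|X\|^4)^{1/4}$. For independent centered vectors, expansion of the fourth power gives
$$\Big\|\sum X_j\Big\|_4^2\le\sqrt3\sum\|X_j\|_4^2.\tag{9}$$
By Burkholder's inequality, (9) holds for martingale differences with another constant. Inequality (9) shows that $\kappa<\infty$.

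Fix $p$ and $\delta$ for now. Write $\tilde\varepsilon_s=e_s+\bar e_s$ with $\bar e_s=\mathrm E\tilde\varepsilon_s$. Uniformly in $\sqrt n<s\le n$,
$$\|\bar e_s\|\le\mu_4n^{-3/4},\quad\|e_s\|\le2n^{1/4},\quad\operatorname{Cov}e_s\le(1+o(1))\mathrm I,\quad\mathrm Ee_s\varepsilon_s^T=\mathrm I+o(1).$$

*Step 1: the matrix $G_n$.* We have $G_n=\sum_j\Psi_j\,n^{-1}\sum_s\tilde\varepsilon_s\phi_{s+j}^T$. There are finitely many $j$, and the inner sum is restricted to $1\le s+j\le n$. The contribution of the $\bar e_s$ is $O(n^{-3/4})$ in $L^4$.

For fixed $j$ write
$$\phi_{s+j}=w_s+\sum_{i=0}^jC_{j-i}\varepsilon_{s+i},\qquad w_s=\mathrm E\{\phi_{s+j}\mid\mathcal G_{s-1}\},$$
where the sum is empty if $j<0$. The sequence $e_sw_s^T$ consists of martingale differences, and so does $e_s\varepsilon_{s+i}^T$ for each $i\ge1$. Their fourth moments are bounded because the two factors are independent. The matrices $e_s\varepsilon_s^T$ are independent, with second moments $O(1)$ and fourth moments $O(n)$.

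In each case the centered sum over $s$ has fourth moment $O(n^2)$. Therefore $\mathrm E\|G_n-\mathrm EG_n\|^4=O(n^{-2})$. Also $\mathrm EG_n\to\sum_{j\ge0}\Psi_jC_j^T=\mathrm I$. It follows that $\mathrm P(\Omega_n^c)=O(n^{-2})$, and this event contributes at most $\|L\|^2R^2\,O(n^{-2})$ to the risk.

*Step 2: the additive noise.* Set $v_t=0$ outside $1,\dots,n$, and let $Y_s=\sum_jL\Psi_jv_{s+j}$. Then
$$\sum_tL\psi_tv_t=\sum_sY_se_s+\sum_sY_s\bar e_s.\tag{10}$$
Parseval's identity gives $\sum_s\|Y_s\|_F^2\le\|L\Psi\|_\infty^2\sum_tv_t^2$. Since $\Psi_j=0$ for $j\ge k$, the matrix $Y_s$ is $\mathcal F_{s-1}$-measurable. The first sum on the right of (10) is thus a martingale, and
$$\mathrm E\Big\|\sum_sY_se_s\Big\|^2\le(1+o(1))\,n\sigma_v^2\|L\Psi\|_\infty^2.$$
By the Cauchy–Schwarz inequality, the second sum has mean square $O(n)\sum_s\|\bar e_s\|^2=O(n^{1/2})$.

*Step 3: the parameter perturbations.* Conditioning on $\mathcal G$ gives
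$$\mathrm E\Big\|\sum_tL\psi_t\phi_t^T\zeta_t\Big\|^2\le\sigma_\theta^2\sum_t\mathrm E\{\|L\psi_t\|^2\|\phi_t\|^2\}.\tag{11}$$
By (9) and Parseval's identity, $\|L\psi_t\|_4^2\le(3\mu_4)^{1/2}\|L\Psi\|_\infty^2+o(1)$. So (11) is at most $n\sigma_\theta^2(\kappa^2\|L\Psi\|_\infty^2+o(1))$.

*Step 4: conclusion of (a).* Steps 2 and 3 also apply with $\mathrm I$ in place of $L$ and the same $\Psi$. By (7),
$$\limsup_n\,\sup\big(n\mathrm E\|L(\theta_n-\theta_*)\|^2\big)^{1/2}\le(\sigma_v+\kappa\sigma_\theta)\big(\|L\Psi\|_\infty+2\delta\|L\|\,\|\Psi\|_\infty\big).$$
Fejér means do not increase $\|\cdot\|_\infty$. Also $L\Psi^*=LL^+A^L$ and $T_p\to\mathrm I$. As $p\to\infty$ and $\delta\to0$, the upper limit of the right side is therefore at most $(\sigma_v+\kappa\sigma_\theta)V(L)^{1/2}$. A diagonal choice of $p_n,\delta_n$ proves (a).

*Step 5: part (b).* For $k=1$ the constraint on an admissible filter is $A_0C_0^T=L$, and $\|A\|_\infty\ge\|A_0\|_F$. The solution of least norm is $A_0=L\mathrm B^{-1}C_0$, which gives the formula for $V(L)$.

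For the constant filter, the terms $e_tv_t$ and $\tilde\varepsilon_s\phi_s^T\zeta_s$ are uncorrelated. If $s\ge t$, integrate over $\zeta_s$. If $s<t$, condition on $\mathcal F_{t-1}$. So the martingale bound of Step 2 and the bound (11) add. For $L=a^T$ their sum is at most
$$n\,a^T\mathrm B^{-1}(\sigma_v^2\mathrm B+\sigma_\theta^2\mathrm D)\mathrm B^{-1}a+o(n),$$
uniformly in unit vectors $a$. We finish as in Step 4. ∎

### Proof of Theorem 3

The plan is to represent the inputs as a random combination of sequences available to the noise, and then mask the coefficients with Gaussian variables. Fix $M\ne0$ and put $s_t=M^T\phi_t$.

*Step 1: duality.* In the Hilbert space $L^2(\mathcal G;\mathbf R^{qn})$, let $\mathcal A$ be the set of arrays $(\sum_l\xi_lu_t^l)_{t=1}^n$. Here the sum is finite, $\xi_l\in L^2(\mathcal G;\mathbf R^q)$, the $u^l$ are test sequences, and
$$\sum_l\mathrm E\|\xi_l\|^2\le1,\qquad\max_{1\le t\le n}\sum_l\mathrm E(u_t^l)^2\le1/n.\tag{12}$$
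This set is symmetric. It is also convex: to mix two families with weights $\lambda$ and $1-\lambda$, multiply their members by $\sqrt\lambda$ and $\sqrt{1-\lambda}$ and join them.

Maximizing over the $\xi_l$ shows that the polar set $\mathcal A^\circ$ consists of the arrays $(z_t)_{t=1}^n$ satisfying
$$\sum_l\mathrm E\Big\|\sum_{t=1}^nz_tu_t^l\Big\|^2\le n\max_{1\le t\le n}\sum_l\mathrm E(u_t^l)^2\tag{13}$$
for every finite family of test sequences. The family of unit vectors gives $\sum_t\mathrm E\|z_t\|^2\le n$. Hence
$$H_n=\max_{z\in\mathcal A^\circ}\sum_{t=1}^n\mathrm Ez_t^Ts_t$$
is finite and attained.

Let $H>H_n$ and $0<\gamma<1$. By the bipolar theorem, $s/H$ lies in the closure of $\mathcal A$. So there is a family satisfying (12) such that
$$s_t=H\sum_l\xi_lu_t^l+x_t,\qquad\sum_{t=1}^n\mathrm E\|x_t\|^2\le\gamma^2.\tag{14}$$

*Step 2: the unfavourable noise.* Let $\eta$ consist of independent standard normal variables $g_l,g'_t$, and put
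$$v_t=\sigma_v\sqrt{(1-\gamma)n}\sum_lg_lu_t^l+\sigma_v\sqrt\gamma\,g'_t.$$
This noise is $\mathcal F_{t-k}$-measurable, and (12) gives $\mathrm Ev_t^2\le\sigma_v^2$.

Given $\mathcal G$, the observations form a Gaussian linear model $y=\Phi\theta_*+X\eta$. The matrix $\Phi$ has rows $\phi_t^T$, and $X$ is a known matrix of full row rank. The Fisher information is $J=\Phi^T(XX^T)^{-1}\Phi$.

Relation (14) writes each column of $\Phi M$ in the form $Xc$. Since $X^T(XX^T)^{-1}X$ is an orthogonal projection,
$$\operatorname{tr}M^TJM\le\frac{H^2\sum_l\|\xi_l\|^2}{(1-\gamma)n\sigma_v^2}+\frac{\sum_t\|x_t\|^2}{\gamma\sigma_v^2}.$$
The expectation of the right side is at most $H^2/((1-\gamma)n\sigma_v^2)+\gamma/\sigma_v^2$.

Give the coordinates of $\theta_*-\theta_0$ independent priors with density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$, where $a=R/\sqrt r$. The prior information is $J_0=\pi^2a^{-2}\mathrm I$. The multivariate van Trees inequality [11] states that the Bayes risk in this model is at least $(\operatorname{tr}LM)^2/N$, where $N=\operatorname{tr}M^T(J+J_0)M$.

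Apply it conditionally on $\mathcal G$, and use $\mathrm E\{\mathbf 1_{\Omega_n}/N\}\ge\mathrm P(\Omega_n)^2/\mathrm EN$. Letting $\gamma\to0$ and $H\downarrow H_n$, we obtain
$$n\sup\mathrm E\{\|L(\hat\theta_n-\theta_*)\|^2\mathbf 1_{\Omega_n}\}\ge\frac{\sigma_v^2\,\mathrm P(\Omega_n)^2(\operatorname{tr}LM)^2}{(H_n/n)^2+\sigma_v^2\pi^2r\|M\|_F^2/(nR^2)}.$$
In view of (3), it remains to prove
$$\limsup_nH_n/n\le h(M).\tag{15}$$
For each $n$ let $(z_t)$ attain $H_n$, and set $z_t=0$ outside $1,\dots,n$. We work along a subsequence realizing the upper limit.

*Step 3: proof of (15) under (A1).* Put $\bar z_n=n^{-1}\sum_tU^{-t}z_t$. Then $\mathrm E\|\bar z_n\|^2\le1$ and $H_n/n=\mathrm E\bar z_n^Ts_0$.

Let $u$ be a test sequence supported in $[-p,p]$. Apply (13) to its shifts $u_t^l=U^lu_{t-l}$, $1-p\le l\le n+p$. The right side of (13) is then at most $n\|u\|^2$. Moreover,
$$\sum_ju_jU^j\bar z_n=\frac1n\sum_lU^{-l}\Big(\sum_tz_tu_t^l\Big).$$
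The Cauchy–Schwarz inequality over the $n+2p$ values of $l$ gives
$$\mathrm E\Big\|\sum_ju_jU^j\bar z_n\Big\|^2\le(1+2p/n)\|u\|^2.$$
Since the $u_j$ are bounded, the left side is weakly lower semicontinuous in $\bar z_n$. Every weak limit point of $\bar z_n$ therefore satisfies (2). This proves (15).

*Step 4: proof of (15) under (A2).* Put $A_j^{(n)}=n^{-1}\sum_t\mathrm Ez_t\varepsilon_{t-j}^T$ for $j\in\mathbf Z$. Then
$$H_n/n=\frac1n\sum_t\mathrm Ez_t^TM^Tm_t+\operatorname{tr}\Big(\sum_{j\ge0}A_j^{(n)}C_j^TM\Big).\tag{16}$$
Bessel's and Jensen's inequalities give $\sum_j\|A_j^{(n)}\|_F^2\le\mu_4^{1/2}$. Pass to a subsequence along which $A^{(n)}$ converges weakly in $\ell^2$ to some $A$.

By Fatou's lemma, (13) also holds for square integrable $\mathcal G_{t-k}$-measurable $u_t$. For a single sequence it gives
$$\Big\|\frac1n\sum_t\mathrm Ez_tu_t\Big\|^2\le\frac1n\max_t\mathrm Eu_t^2.$$
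Taking coordinates of $m_t$ for $u_t$ shows that the first term of (16) tends to zero. Taking coordinates of $\varepsilon_{t-j}$ shows that $A_j=0$ for $j\ge k$.

Now let the numbers $u_j$ and the $q\times d$ matrices $W_i$ be non-random and supported in $[-p,p]$. Then
$$\sum_{i,j}u_j\operatorname{tr}\big(W_i^TA^{(n)}_{j-i}\big)=\frac1n\sum_{l=1-p}^{n+p}\mathrm E\Big(\sum_ju_jz_{l+j}\Big)^T\Big(\sum_iW_i\varepsilon_{l+i}\Big).$$
Apply the Cauchy–Schwarz inequality, (13) for the shifts of $u$, and $\operatorname{Cov}\varepsilon_t\to\mathrm I$. The right side is at most $(1+o(1))\|u\|(\sum_i\|W_i\|_F^2)^{1/2}$.

In the limit, convolution with $A$ is a contraction from scalar $\ell^2$ to matrix-valued $\ell^2$. This means that $\|A\|_\infty\le1$. Thus $\sum_{j\ge0}A_jC_j^T\in\mathcal K$, and (16) gives (15). ∎

### Proof of Theorem 4

(a) Relation (8) and test sequences with one nonzero term show that every $z\in\mathcal Z$ satisfies
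$$\mathrm E\{z\mid\mathcal G_{-1}\}=0,\qquad\mathrm E\{\|z\|^2\mid\mathcal G_{-1}\}\le1.$$
The conditional Cauchy–Schwarz inequality gives the upper bound on $h(M)$. It is attained by
$$z=M^T(\phi_0-\mathrm E\{\phi_0\mid\mathcal G_{-1}\})/(\operatorname{tr}M^TQM)^{1/2},$$
with $0/0=0$. This $z$ satisfies (2) because the $U^tz$ are martingale differences with conditional second moments at most one.

(b) Apply the spectral theorem to the unitary operator $U$ on $L^2(\mathcal G;\mathbf C^q)$. For $k=\infty$, condition (2) says that the scalar spectral measure of $z$ has a density bounded by one.

The spectral measure of $s=M^T\phi_0$ has absolutely continuous part with density $g=\operatorname{tr}M^TfM$. Its singular part is carried by a symmetric Lebesgue null set $E$. The cross-spectral measure of $z$ and $s$ then has a density bounded in modulus by $\sqrt g$. Hence $\mathrm Ez^Ts\le\int\sqrt g$.

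Now pass $s$ through the real even transfer function $g^{-1/2}\mathbf 1\{g>0,\ \omega\notin E\}$. The result is a real vector $z\in\mathcal Z$ that attains this bound.

(c) By Parseval's identity,
$$\operatorname{tr}\Big(\sum_{j\ge0}A_jC_j^TM\Big)=\int\operatorname{tr}\big(A(\omega)^*M^TC(\omega)\big).$$
A bounded filter annihilates all functions $e^{ik\omega}P(e^{i\omega})$ exactly when $A_j=0$ for $j\ge k$. The formula for $h$ is thus the Hahn–Banach formula for distance to a subspace of $L^1$.

The vector Nehari theorem [13, Ch. 2] states that the least $\|A\|_\infty$ with prescribed coefficients $A_j$, $j\ge0$, equals the norm of the Hankel operator $u\mapsto(\sum_{j\ge0}A_{l+j}u_j)_{l\ge0}$. The matrix in (c) is the Gram matrix of this operator.

In both arguments the coefficients can be made real by replacing $A(\omega)$ with $(A(\omega)+\overline{A(-\omega)})/2$. ∎

## 4 Examples

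In both examples $\sigma_\theta=0$, and the $\varepsilon_t$ are scalar and i.i.d. with zero mean, unit variance and finite fourth moment.

**An autoregressive signal.** Let $r=1$, $L=1$ and $\phi_t=m+\sum_{j\ge0}\beta^j\varepsilon_{t-j}$, where $0<\beta<1$. For finite $k$, centering by $\mathrm E\phi_t$ as in [2] fails. Under the noise $v_t=\gamma(\phi_{t-k}-m)$, the centered least squares estimate converges to $\theta_*+\gamma\beta^k$.

By Theorems 2 and 3, the minimax mean square error is asymptotic to $\sigma_v^2/(nh_k^2)$, where $h_k=h(1)$. We claim that
$$h_k=\sum_{0\le j<k}\binom{2j}{j}^2\Big(\frac\beta4\Big)^{2j}.\tag{17}$$

The calculation is Landau's; see [12, Ch. 8]. For finite $k$ let $P(x)=\sum_{j<k}\binom{2j}j(\beta x/4)^j$ be the Taylor polynomial of $(1-\beta x)^{-1/2}$. The first $k$ coefficients of $P^2$ are $\beta^j$. So every admissible $A$ with $\|A\|_\infty\le1$ satisfies
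$$\sum_{j\ge0}A_j\beta^j=\int\overline{A(\omega)}\,P(e^{i\omega})^2\le\int|P(e^{i\omega})|^2,$$
and the last integral is the sum in (17).

The numbers $\binom{2j}j4^{-j}$ decrease, so by the Eneström–Kakeya theorem $P$ has no zeros in $|x|\le1$. Hence the all-pass filter $A(\omega)=P(e^{i\omega})/P(e^{-i\omega})$ is admissible, and it gives equality. For $k=\infty$, (17) follows from Theorem 4(c) and Parseval's identity.

Compare this with conditional centering.

- Centering on the immediate past, as in [4], gives the instrument $\varepsilon_t$ and the constant $\sigma_v^2$.
- Centering on $\mathcal G_{t-k}$ gives a normalized filter whose value at $\omega=0$ is $(1+\beta)/(1+\beta^k)\ge1$. The constant noise $v_t=\sigma_v$ then already forces an asymptotic variance of at least $\sigma_v^2$.

Algorithm (4) improves on both by a factor of at least $h_k^2$. As $\beta\to1$, $h_k$ tends to $\sum_{j<k}\binom{2j}j^216^{-j}$, which grows like $\pi^{-1}\ln k$. The gain is therefore unbounded.

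**A delay line.** Let $\phi_t=(\varepsilon_t,\varepsilon_{t-1})^T$, $k=2$ and $L=(a_1,a_2)$. The constraint in Theorem 4(c) forces $A_0=a_1$ and $A_1=a_2$, so
$$V(L)=\tfrac14\Big(|a_1|+\sqrt{a_1^2+4a_2^2}\Big)^2.$$
Each coefficient can be estimated with constant $\sigma_v^2$. Their sum and their difference each require $\sigma_v^2(3+\sqrt5)/2$, whereas Gaussian white noise would give $2\sigma_v^2$. Thus $V$ violates the parallelogram law, and no matrix bound $n^{-1}\mathrm S$ equals the minimax error in all directions.

## 5 Conclusion

Independence of the inputs is not needed for estimation under arbitrary noise of bounded power. For nondegenerate inputs satisfying (A2) and a constant parameter in a ball, the minimax mean square error is $n^{-1}\sigma_v^2V(L)+o(n^{-1})$. Under (A1) the same holds outside an input event of vanishing probability. In both cases an instrumental variable estimator attains it.

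The estimators use the input model and the driving sequence, and they are not given in recursive form. The exact constant is not determined here for $\sigma_\theta>0$, or for the smaller class of almost surely bounded noises.

## References

[1] Goldenshluger A.V., Polyak B.T., *Estimation of regression parameters with arbitrary noise* // Math. Methods Statist., v. 2, 1993, pp. 18–29.

[2] Granichin O.N., *Regression parameters estimation under arbitrary noise* // Simulation 2001, Proc. 4th St. Petersburg Workshop on Simulation, 2001.

[3] Granichin O.N., *Estimating the parameters of linear regression in an arbitrary noise* // Automat. Remote Control, v. 63, 2002, pp. 25–35.

[4] Krishnamurthy A., Wu Z.S., Syrgkanis V., *Semiparametric contextual bandits* // Proc. ICML, 2018.

[5] Kim S.-J., Kim G.-S., Oh M., *Experimental design for semiparametric bandits* // Proc. COLT, 2025; arXiv:2506.13390.

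[6] Zhang Z., Ding P., Zhou W., Wang H., *With random regressors, least squares inference is robust to correlated errors with unknown correlation structure* // arXiv:2410.05567.

[7] Hayashi F., Sims C., *Nearly efficient estimation of time series models with predetermined, but not exogenous, instruments* // Econometrica, v. 51, 1983, pp. 783–798.

[8] Hansen L.P., *A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators* // J. Econometrics, v. 30, 1985, pp. 203–238.

[9] Kassam S.A., Poor H.V., *Robust techniques for signal processing: a survey* // Proc. IEEE, v. 73, 1985, pp. 433–481.

[10] Donoho D.L., *Statistical estimation and optimal recovery* // Ann. Statist., v. 22, 1994, pp. 238–270.

[11] Gill R.D., Levit B.Y., *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound* // Bernoulli, v. 1, 1995, pp. 59–79.

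[12] Duren P.L., *Theory of $H^p$ Spaces.* Academic Press, New York, 1970.

[13] Peller V.V., *Hankel Operators and Their Applications.* Springer, New York, 2003.
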